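\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{Neural networks with outputs in a topological vector space:
an exact criterion for universal approximation and the critical smoothness}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We study the universality of neural networks acting
between topological vector spaces. Let $K$ be a compact set of inputs and $Y$
a metrizable topological vector space. We prove that networks approximate all
continuous maps from $K$ into all closed subspaces of $C([0,1],Y)$ if and
only if $Y$ is locally convex or $K$ has an explicit covering property. The
same property characterizes the compact sets on which universal approximation
holds for every output space. For complete $Y$, universality on all compact
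sets is equivalent to the Hahn-Banach extension property of $Y$. We also find
the critical smoothness of the inputs. Lipschitz maps from compact subsets of
the unit ball of $C^{s}([0,1]^{d})$ into $p$-Banach spaces can always be
approximated if $s>d(1/p-1)$, and in general cannot if $s<d(1/p-1)$.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A neural network with one hidden layer takes finitely many linear
measurements of its input, passes each of them through an activation function
$\sigma$, and forms a linear combination of the results. The basic fact about
this model is the \textit{universal approximation theorem}. In the form due
to Leshno, Lin, Pinkus and Schocken \cite{Leshno}, it says that for every
continuous non-polynomial $\sigma$ such networks are dense in $C(K)$ for all
compact $K\subset\mathbb{R}^{d}$.

Ismailov \cite{Ism} replaced $\mathbb{R}^{d}$ by a topological vector space
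(TVS) $X$, and the measurements by elements of the continuous dual
$X^{\ast}$. He called the resulting networks TVS-FNNs and proved that they
are dense in $C(K)$ for every compact $K\subset X$. His hypothesis is not
local convexity but the \textit{Hahn-Banach extension property} (HBEP):
continuous linear functionals on closed subspaces extend continuously to the
whole space. The proof uses it only to ensure that $X^{\ast}$ separates
points (see also \cite{BG}). He proposed the study of networks whose outputs
also lie in general spaces. These networks are built as follows.

\begin{itemize}
\item \textbf{Input layer:} It holds a point $x$ of a TVS $X$.

\item \textbf{Hidden layer:} The $i$-th neuron computes
$\sigma(f_{i}(x)-\theta_{i})$, where $f_{i}\in X^{\ast}$ and
$\theta_{i}\in\mathbb{R}$.

\item \textbf{Output layer:} These numbers serve as the coefficients of
vectors $u_{i}$ in a second TVS $E$.
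\end{itemize}

Thus a TVS-FNN with outputs in $E$ is a map
\begin{equation*}
G(x)=\sum_{i=1}^{n}\sigma(f_{i}(x)-\theta_{i})\,u_{i},\qquad u_{i}\in E.
\tag{1.1}
\end{equation*}
We say that the pair $(K,E)$ has the \textit{universal approximation
property} (UAP) if these maps are dense in $C(K,E)$ for the topology of
uniform convergence. Our negative results apply to a much larger class. An
\textit{encoder-decoder map} is a composition $\mathcal{D}\circ\mathcal{E}$
of arbitrary continuous maps $\mathcal{E}:K\rightarrow\mathbb{R}^{n}$ and
$\mathcal{D}:\mathcal{E}(K)\rightarrow E$, for some $n$. This class contains
the TVS-FNNs of every depth with any continuous activation functions.

The aim of this paper is to find the exact range of validity of the universal
approximation theorem in this setting. We answer three questions.

First, which compact sets $K$ have the UAP for every output space? We prove
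that they are the sets with a certain covering property, which we call the
clustering property (Corollary 4.1).

Second, how much can local convexity be weakened on the remaining compact
sets? In operator learning an output is typically a function with values in
some space $Y$, subject to linear constraints. We therefore let $E$ run over
the closed subspaces of $C([0,1],Y)$. For metrizable $Y$ the answer is that
local convexity cannot be weakened at all. Every space that is not locally
convex fails, and all such spaces fail on exactly the same compact sets
(Theorem 2.1). In particular the HBEP, which is more than one needs for the
inputs, is necessary and sufficient for the outputs when $Y$ is complete
(Corollary 4.2).

Third, how smooth must the inputs be for all Lipschitz maps into $p$-Banach
spaces to be approximable? For functions of $d$ variables the critical
smoothness is $d(1/p-1)$ (Theorem 3.1).

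Let us compare these results with earlier work. Universal approximation of
operators goes back to Chen and Chen \cite{Chen}. Locally convex output
spaces were treated by Saini \cite{Saini} and Zappala \cite{Zap}. Zappala
also allowed arbitrary output spaces when $K$ has finite covering dimension.
Behind these theorems is the older question whether continuous maps can be
approximated by maps of finite rank, studied by Klee \cite{Klee} and Shuchat
\cite{Shu}. A related extension theorem for the so-called $C$-spaces is due
to Gresham \cite{Gre}. That the answer can be negative is known from Cauty's
metric linear space which is not an absolute retract \cite{Cauty} (see also
\cite{DK}). These works give sufficient conditions and particular
counterexamples, while our concern is the boundary between the two. We do not
use Cauty's construction. The sources of the tools that we borrow are
indicated where the tools appear.

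\bigskip

\begin{center}
{\large \textbf{2. Main result}}
\end{center}

Throughout the paper all TVSs are real and Hausdorff, $X^{\ast}$ separates
the points of $X$, and $\sigma$ is a fixed continuous non-polynomial
function. The spaces $\mathbb{R}^{n}$ carry the maximum norm.

A \textit{marked cover} of a compact space $K$ is a finite family of pairs
$(U_{j},x_{j})$, where the sets $U_{j}$ form an open cover of $K$ and the
\textit{marks} $x_{j}$ are points of $K$. A mark need not belong to its set.
The \textit{order} of a cover is the largest number of its members having a
common point. Members with different indices are counted as different.

\bigskip

\textbf{Definition.} A compact set $K\subset X$ has the \textit{clustering
property} if for every sequence $V_{0},V_{1},\ldots$ of neighborhoods of zero
in $X$ there is a marked cover of $K$ such that

\begin{itemize}
\item[(C1)] $U_{j}\subset x_{j}+V_{0}$ for all $j$;

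\item[(C2)] for each $k\geq1$, among any $k+1$ members with a common point
there are two whose marks differ by an element of $V_{k}$.
\end{itemize}

Finite covering dimension forbids overlaps of high order. Condition (C2)
permits them, provided that some of the marks involved are close together.
Since continuous maps on compact sets are uniformly continuous, the property
depends only on the topology of $K$.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $K\subset X$ be compact and let $Y$ be a
metrizable TVS. The following conditions are equivalent.}

\begin{itemize}
\item[(a)] \textit{The pair $(K,E)$ has the UAP for every closed subspace $E$
of $C([0,1],Y)$.}

\item[(b)] \textit{Encoder-decoder maps are dense in $C(K,E)$ for every such
$E$.}

\item[(c)] \textit{$Y$ is locally convex or $K$ has the clustering property.}
\end{itemize}

\textit{Moreover, if $K$ has the clustering property, then $(K,E)$ has the
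UAP for every TVS $E$.}

\bigskip

\textbf{Proof.} Clearly (a) implies (b). We divide the rest of the proof into
five steps.

\textit{Step 1: Partitions of unity.} Let $g\in C(K,E)$. Given a marked
cover, take a partition of unity $(\varphi_{j})$ with $\varphi_{j}=0$ outside
$U_{j}$ and put
\begin{equation*}
G(x)=\sum_{j}\varphi_{j}(x)g(x_{j}). \tag{2.1}
\end{equation*}
By the scalar theorem \cite[Theorem 2.1]{Ism}, each $\varphi_{j}$ is a
uniform limit of scalar TVS-FNNs. The map $(t_{j})\mapsto\sum t_{j}g(x_{j})$
is continuous, so $G$ is a uniform limit of networks (1.1). Hence it suffices
to approximate $g$ by maps (2.1).

If $Y$ is locally convex, then so is every subspace $E$ of $C([0,1],Y)$. For
a convex neighborhood $W$ of zero in $E$, choose a marked cover with
$g(U_{j})\subset g(x_{j})+W$. Then $g(x)-G(x)\in W$ for all $x$, and (a)
holds.

\bigskip

\textit{Step 2: Sufficiency of the clustering property.} Let $E$ be any TVS,
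$g\in C(K,E)$ and $W$ a neighborhood of zero in $E$. Choose balanced
neighborhoods $W_{k}$ with $W_{0}+\cdots+W_{n}\subset W$ for all $n$. Choose
$V_{k}$ so that $x-x^{\prime}\in V_{k}$ implies
$g(x)-g(x^{\prime})\in W_{k}$, and take a marked cover satisfying (C1) and
(C2).

Fix $x\in K$. Consider a convex combination of $k+1\geq2$ vectors $g(x_{j})$
with $x\in U_{j}$. By (C2), two of these vectors differ by an element of
$W_{k}$. Moving the coefficient of one of them to the other changes the sum
by an element of $W_{k}$ and leaves $k$ terms. Start from (2.1) and repeat
this until one term $g(x_{j})$ remains. Each $W_{k}$, $k\geq1$, is used at
most once, and $g(x)-g(x_{j})\in W_{0}$ by (C1). Hence $g(x)-G(x)\in W$. This
proves the last assertion of the theorem and shows that (c) implies (a).

\bigskip

\textit{Step 3: A test map.} The topology of $Y$ is given by an $F$-norm
$|\cdot|_{Y}$, which is subadditive and satisfies $|cy|_{Y}\leq|y|_{Y}$ for
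$|c|\leq1$ (see \cite[Theorem 1.24]{Rudin}). Suppose that for each $i\geq1$
we are given an integer $q_{i}$ and vectors
$y_{i,1},\ldots,y_{i,q_{i}}\in Y$ such that
\begin{equation*}
|y_{i,k}|_{Y}\leq\delta_{i}\leq1,\qquad
\Big|\tau_{i}\sum_{k=1}^{q_{i}}y_{i,k}\Big|_{Y}>2,\qquad
\text{where }\ \tau_{i}=\frac{2^{-i-4}}{q_{i}},\quad\delta_{i}\rightarrow0.
\tag{2.2}
\end{equation*}
Then $q_{i}\delta_{i}>2$, so $q_{i}\rightarrow\infty$. We may assume that
$y_{i,1}\neq0$. Put also $q_{0}=1$, $\tau_{0}=1/4$, and choose $y_{0,1}$ with
$|\tau_{0}y_{0,1}|_{Y}>2$.

In this step and the next, $K$ is any compact Hausdorff space and
$F_{i}:K\rightarrow\mathbb{R}^{m_{i}}$, $i\geq0$, are any continuous maps.
Put $\Phi_{i}=8m_{i}F_{i}$. For $v=(z_{0},\ldots,z_{i})$ with
$z_{j}\in\mathbb{Z}^{m_{j}}$, write $z(v)=z_{i}$ and define
\begin{equation*}
\psi_{v}(x)=\prod_{j=0}^{i}\prod_{k=1}^{m_{j}}
\max\{0,\,1-|\Phi_{j}(x)_{k}-(z_{j})_{k}|\}.
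\end{equation*}
Let $I_{i}$ be the finite set of those $v=(z_{0},\ldots,z_{i})$ for which
$\psi_{v}\not\equiv0$. The functions $\psi_{v}$, $v\in I_{i}$, form a
partition of unity. The \textit{children} of $v\in I_{i}$ are its extensions
in $I_{i+1}$, and $\psi_{v}$ is the sum of $\psi_{w}$ over the children $w$
of $v$.

Call sets $A_{1},\ldots,A_{q_{i}}\subset I_{i}$, some of which may be empty,
\textit{separated} if $\Vert z(v)-z(w)\Vert\geq2$ whenever $v\in A_{k}$,
$w\in A_{k^{\prime}}$ and $k\neq k^{\prime}$. Let $\mathcal{L}_{i}$ consist
of all linear maps from $\mathbb{R}^{I_{i}}$ to $Y$ of the form
\begin{equation*}
(a_{v})\longmapsto\sum_{k=1}^{q_{i}}\Big(\sum_{v\in A_{k}}c_{v}a_{v}\Big)
y_{i,k},\qquad A_{1},\ldots,A_{q_{i}}\text{ separated},\quad|c_{v}|\leq1.
\tag{2.3}
\end{equation*}
This is a finite union of convex polytopes in a finite-dimensional space, and
each of them contains $0$. Put $T_{i}=[2^{-i-1},2^{-i}]$. By joining Peano
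curves we obtain a continuous surjection
$\Lambda_{i}:T_{i}\rightarrow\mathcal{L}_{i}$ which vanishes at both
endpoints. Define
\begin{equation*}
g(x)(t)=\Lambda_{i}(t)\big((\psi_{v}(x))_{v\in I_{i}}\big)
\quad\text{for }t\in T_{i},\qquad g(x)(0)=0. \tag{2.4}
\end{equation*}
If $\psi_{v}(x)>0$, then $\Vert z(v)-\Phi_{i}(x)\Vert<1$. Hence such indices
$v$ meet at most one member of a separated family. It follows that
$g(x)(t)=cy_{i,k}$ for some $k$ and some $|c|\leq1$, and so
$|g(x)(t)|_{Y}\leq\delta_{i}$ for $t\in T_{i}$, $i\geq1$. Therefore (2.4) is
jointly continuous in $(x,t)$, and $g$ is a continuous map from $K$ to
$C([0,1],Y)$. Let $E$ be the closed linear span of $g(K)$.

For $v\in I_{i}$ there is a point $t_{v}\in T_{i}$ at which $\Lambda_{i}$ is
the map $a\mapsto a_{v}y_{i,1}$. Lines in $Y$ are closed, so the formula
$u(t_{v})=a_{v}(u)y_{i,1}$ defines a continuous linear functional $a_{v}$ on
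$E$, with $a_{v}(g(x))=\psi_{v}(x)$. The identities
\begin{equation*}
u(t)=\Lambda_{i}(t)\big((a_{v}(u))_{v\in I_{i}}\big)\quad(t\in T_{i}),\qquad
a_{v}(u)=\sum_{w\text{ child of }v}a_{w}(u) \tag{2.5}
\end{equation*}
hold on $g(K)$, and hence on $E$. In particular, $E^{\ast}$ separates the
points of $E$.

The \textit{$u$-mass} of a set $A\subset I_{i}$ is
$\sum_{v\in A}|a_{v}(u)|$. The construction was designed to give the
following property.

\begin{itemize}
\item[$(\ast)$] \textit{If $u\in E$ and $|u(t)|_{Y}\leq2$ on $T_{i}$, then
$I_{i}$ does not contain $q_{i}$ separated sets, each of $u$-mass at least
$\tau_{i}$.}
\end{itemize}

Indeed, given such sets, we could choose $c_{v}\in[-1,1]$ with
$\sum_{v\in A_{k}}c_{v}a_{v}(u)=\tau_{i}$ for every $k$. By (2.5), $u$ would
take the value $\tau_{i}\sum_{k}y_{i,k}$ on $T_{i}$, and this value has
$F$-norm greater than $2$.

\bigskip

\textit{Step 4: From an approximation to a marked cover.} Suppose that an
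encoder-decoder map $G:K\rightarrow E$ satisfies
$|G(x)(t)-g(x)(t)|_{Y}\leq1$ for all $x$ and $t$. We show that $K$ has a
marked cover with the following two properties.

\begin{itemize}
\item[(A)] $\Vert F_{0}(x)-F_{0}(x_{j})\Vert\leq1$ for all $x\in U_{j}$.

\item[(B)] For each $i\geq1$, among any $q_{i}$ members with a common point
there are two, $U_{j}$ and $U_{j^{\prime}}$, with
$\Vert F_{i}(x_{j})-F_{i}(x_{j^{\prime}})\Vert\leq1$.
\end{itemize}

Property $(\ast)$ applies to $u=G(x)$ for every $i\geq1$. For $i=0$ we apply
it to $G(x)-g(x)$ and obtain
\begin{equation*}
\sum_{v\in I_{0}}|a_{v}(G(x))-\psi_{v}(x)|<1/4. \tag{2.6}
\end{equation*}

Fix $u=G(x)$ and $i\geq1$. For $z\in\mathbb{Z}^{m_{i}}$ put
$A(z)=\{w\in I_{i}:\Vert z(w)-z\Vert\leq2m_{i}\}$. Call $v\in I_{i}$
\textit{heavy} if $A(z(v))$ has $u$-mass at least $2\tau_{i}$, and
\textit{light} otherwise. We claim that
\begin{equation*}
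\text{the set of light indices in }I_{i}\text{ has }u\text{-mass less than }
6q_{i}\tau_{i}. \tag{2.7}
\end{equation*}
Assume the contrary. We use shifted systems of cubes, as in Kolmogorov's
superposition theorem \cite{Kol}. For a residue $c$ modulo $2m_{i}$, let the
$c$-th \textit{wall} consist of those $v$ for which some coordinate of $z(v)$
is congruent to $c$. Each $v$ lies in at most $m_{i}$ of the $2m_{i}$ walls,
so some wall carries at most half of the light mass. This wall divides the
remaining lattice points into cubes, and points of different cubes are at
distance at least $2$. The light indices in any one cube have mass less than
$2\tau_{i}$, and those in all the cubes together have mass at least
$3q_{i}\tau_{i}$. Adding cubes one at a time, we can form $q_{i}$ disjoint
groups of cubes, each with light mass in $[\tau_{i},3\tau_{i})$. This
contradicts $(\ast)$ and proves (2.7).

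Now write $G=\mathcal{D}\circ\mathcal{E}$ with
$\mathcal{E}:K\rightarrow\mathbb{R}^{n}$. Choose $J$ so that $q_{i}>n+1$ for
$i>J$. The compact set $\mathcal{E}(K)$ has arbitrarily fine open covers of
order at most $n+1$. Taking preimages, we get a finite cover of $K$ by
nonempty open sets $U_{j}$, of order at most $n+1$, such that
\begin{equation*}
\sum_{v\in I_{i}}|a_{v}(G(x))-a_{v}(G(x^{\prime}))|\leq\tau_{i}
\qquad(x,x^{\prime}\in U_{j},\ 0\leq i\leq J). \tag{2.8}
\end{equation*}
To choose the mark of $U_{j}$, take $\xi_{j}\in U_{j}$ and put
$u=G(\xi_{j})$. By (2.6), the set
$B_{0}=\{v\in I_{0}:\psi_{v}(\xi_{j})>0\}$ has $u$-mass greater than $3/4$.
Let $B_{i}$ be the set of heavy children of elements of $B_{i-1}$. By (2.5),
passing to all children does not decrease the mass. By (2.7), the total loss
from discarding light indices is less than
$\sum_{i\geq1}6\cdot2^{-i-4}=3/8$. Hence $B_{J}$ contains an index
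$v=(z_{0}^{j},\ldots,z_{J}^{j})$. Let $x_{j}$ be any point with
$\psi_{v}(x_{j})>0$. Then $\Vert\Phi_{i}(x_{j})-z_{i}^{j}\Vert<1$ for
$i\leq J$.

Let $x\in U_{j}$. By (2.6) and (2.8),
$\sum_{v\in I_{0}}|\psi_{v}(x)-\psi_{v}(\xi_{j})|<3/4$. So some $\psi_{v}$,
$v\in I_{0}$, is positive at both $x$ and $\xi_{j}$. By the definition of
$B_{0}$, the same is true of $\xi_{j}$ and $x_{j}$. Thus
$\Vert\Phi_{0}(x)-\Phi_{0}(x_{j})\Vert<4$, which gives (A).

Finally, let $x$ belong to $q_{i}$ of the sets $U_{j}$, where $i\geq1$. Then
$i\leq J$. By (2.8), each of the corresponding sets $A(z_{i}^{j})$ has
$G(x)$-mass at least $\tau_{i}$. By $(\ast)$ they are not separated, so
$\Vert z_{i}^{j}-z_{i}^{j^{\prime}}\Vert\leq4m_{i}+1$ for two of the indices.
Then
$\Vert\Phi_{i}(x_{j})-\Phi_{i}(x_{j^{\prime}})\Vert<4m_{i}+3\leq8m_{i}$,
which gives (B).

\bigskip

\textit{Step 5: Necessity.} Assume that (b) holds and that $Y$ is not locally
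convex. After multiplying the $F$-norm by a constant, we may assume that the
convex hull of every neighborhood of zero contains a point of $F$-norm
greater than $2$. Apply this to the ball of radius $2^{-2i-4}$. By continuity
the convex combination can be given rational coefficients. By repeating terms
it becomes an arithmetic mean of $q_{i}$ vectors, and we can arrange that
$q_{1}<q_{2}<\cdots$. Multiplying these vectors by $2^{i+4}$ gives (2.2) with
$\delta_{i}=2^{-i}$.

Let neighborhoods $V_{k}$ be given. We may assume that they are open and
decreasing. The compact set $(K-K)\setminus V_{q_{i+1}}$ is covered by
finitely many sets $\{|f|>2\}$ with $f\in X^{\ast}$. Using these functionals
as coordinates, we obtain maps $F_{i}$, $i\geq0$, such that for
$x,x^{\prime}\in K$
\begin{equation*}
\Vert F_{i}(x)-F_{i}(x^{\prime})\Vert\leq2\quad\text{implies}\quad
x-x^{\prime}\in V_{q_{i+1}}.
\end{equation*}
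By (b) and Steps 3 and 4, there is a marked cover with properties (A) and
(B). Property (A) gives (C1), and also (C2) for $k<q_{1}$. For
$q_{i}\leq k<q_{i+1}$, $i\geq1$, property (B) gives two marks whose
difference lies in $V_{q_{i+1}}\subset V_{k}$. Hence $K$ has the clustering
property, and Theorem 2.1 is proved.

\bigskip

\textbf{Remark.} The space $C([0,1],Y)$ in Theorem 2.1 cannot be replaced by
$Y$. Section 3 provides compact sets without the clustering property. On the
other hand, the following space is not locally convex, yet all its subspaces
have the UAP for all $K$. The idea is similar to that of Johnson's spaces
with the hereditary approximation property \cite{Joh}.

Choose successively $p_{m}\in[1/2,1)$ and $n_{m}\in\mathbb{N}$ with
\begin{equation*}
(1+n_{1}+\cdots+n_{m-1})^{1/p_{m}-1}\leq2,\qquad n_{m}^{1/p_{m}-1}\geq m,
\end{equation*}
and let $Y$ be the $c_{0}$-sum of the spaces $l_{p_{m}}^{n_{m}}$. By the
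second inequality, this quasi-Banach space is not locally convex. Given
$g\in C(K,Y)$ and $\varepsilon>0$, choose $m$ so that all blocks of $g(x)$
after the $m$-th have quasi-norm at most $\varepsilon$ for all $x\in K$. Take
a cover of order at most $1+n_{1}+\cdots+n_{m}$ on whose members the first
$m$ blocks of $g$ vary as little as we wish, and take $x_{j}\in U_{j}$. The
map (2.1) is then as close to $g$ as we wish in the first $m$ blocks. By the
first inequality, its other blocks have quasi-norm at most $2\varepsilon$.
Its values lie in the span of $g(K)$, and the assertion follows.

\bigskip

\begin{center}
{\large \textbf{3. The critical smoothness}}
\end{center}

Let $0<p<1$. A \textit{$p$-Banach space} is a complete quasi-normed space in
which $\Vert u+v\Vert^{p}\leq\Vert u\Vert^{p}+\Vert v\Vert^{p}$. For $s>0$
let $B^{s}$ be the unit ball of the H\"{o}lder space $C^{s}([0,1]^{d})$. We
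regard it as a subset of $X=C([0,1]^{d})$, so that compactness and Lipschitz
continuity refer to the uniform norm.

\bigskip

\textbf{Theorem 3.1.} \textit{Let $0<p<1$, $d\geq1$ and $s>0$.}

\begin{itemize}
\item[(i)] \textit{If $s>d(1/p-1)$, then every Lipschitz map from a compact
set $K\subset B^{s}$ into a $p$-Banach space is a uniform limit of networks
(1.1).}

\item[(ii)] \textit{If $s<d(1/p-1)$, then there are a compact set
$K\subset B^{s}$, a $p$-Banach space $E$ whose dual separates points, and a
Lipschitz map $g:K\rightarrow E$ such that}
\begin{equation*}
\max_{x\in K}\Vert g(x)-G(x)\Vert>1
\end{equation*}
\textit{for every encoder-decoder map $G:K\rightarrow E$.}
\end{itemize}

Part (i) rests on a familiar estimate for partitions of unity in $p$-Banach
spaces (compare \cite{Bima}). For part (ii) we iterate a map of Adams
\cite{Adams}. The use of this map to build infinite-dimensional compacta goes
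back to Kahn \cite{Kahn} and Taylor \cite{Tay}. Here we arrange that a
nonzero class in K-theory is a product of arbitrarily many factors, and we
bound the length of a nonzero product in terms of a marked cover.

\bigskip

\textbf{Proof.} There are six steps.

\textit{Step 1: Proof of (i).} Piecewise polynomial interpolation on a
uniform grid of $n$ points shows that, for large $n$ and
$x,x^{\prime}\in B^{s}$,
\begin{equation*}
\Vert x-x^{\prime}\Vert\leq C\max_{\text{grid}}|x-x^{\prime}|+Cn^{-s/d}.
\end{equation*}
Pulling back a fine cover of $\mathbb{R}^{n}$, we obtain an open cover of $K$
of order at most $n+1$ by sets of diameter $O(n^{-s/d})$. Take
$x_{j}\in U_{j}$. Since $\sum_{j}\varphi_{j}(x)^{p}\leq(n+1)^{1-p}$, the map
(2.1) satisfies $\Vert g(x)-G(x)\Vert=O(n^{1/p-1-s/d})$ uniformly on $K$.
This proves (i).

\bigskip

\textit{Step 2: Products in K-theory.} From now on $s<d(1/p-1)$. Fix an odd
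prime $r$ so large that $\gamma=1+\log_{r}3\in(1,2]$ satisfies
$\gamma s<d(1/p-1)$. If $r^{t}$ is the highest power of $r$ dividing $b$, put
$\kappa(b)=(3r)^{t}$. For all real $y>0$,
\begin{equation*}
\sum_{1\leq b\leq y}\kappa(b)\leq\sum_{0\leq t\leq\log_{r}y}
\frac{y}{r^{t}}(3r)^{t}\leq2y^{\gamma}. \tag{3.1}
\end{equation*}

We write $\mathrm{K}(B)$ for the complex K-theory ring of a compact space $B$
and use its standard properties (see \cite{Atiyah}). In particular, if each
member of a finite closed cover of $B$ is assigned a class vanishing on it,
then the product of these classes is zero. We also need the following
statement. It is an elementary instance of the nilpotence phenomena studied
in \cite{MNN}.

\begin{itemize}
\item[$(\ast\ast)$] \textit{Let $\widetilde{B}\rightarrow B$ be a $b$-sheeted
covering of compact polyhedra. Every product of $\kappa(b)$ classes in
$\mathrm{K}(B)$ that are annihilated by $r$ and pull back to zero on
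$\widetilde{B}$ is zero.}
\end{itemize}

Suppose first that the covering is a principal $\mathbb{Z}/r$-bundle. Let
$\lambda$ be the associated complex line bundle, so that $\lambda^{r}=1$. Its
circle bundle $(\widetilde{B}\times S^{1})/(\mathbb{Z}/r)$ is a union of two
closed sets of the form $\widetilde{B}\times(\text{arc})$. On each of them
the projection to $B$ factors through $\widetilde{B}$. Hence a product of two
of our classes vanishes on the circle bundle, and by the Gysin sequence it is
a multiple of $1-\lambda$. Since
$(1-\lambda)^{r}\equiv1-\lambda^{r}=0$ modulo $r$, a product of $2r$ classes
is divisible by $r$. Thus a product of $2r+1\leq3r$ classes is zero.

In the general case, let $\Pi\rightarrow B$ be the associated principal
bundle for the symmetric group on $b$ letters, and let $H$ be a Sylow
$r$-subgroup. Some orbit of $H$ on the letters has size $r^{j}$ dividing $b$.
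Let $H^{\prime}\subset H$ be the stabilizer of a letter in this orbit. The
map $\Pi/H^{\prime}\rightarrow B$ factors through $\widetilde{B}$. Since $H$
is an $r$-group, $\Pi/H^{\prime}\rightarrow\Pi/H$ is a composition of $j$
principal $\mathbb{Z}/r$-bundles. By the first case, a product $\xi$ of
$(3r)^{j}$ of our classes vanishes on $\Pi/H$. The covering
$\Pi/H\rightarrow B$ has degree $k$ prime to $r$. The projection formula
gives $\xi\beta=0$, where $\beta$ is the direct image of the trivial line
bundle. As $\beta-k$ is nilpotent, a power of $k$ annihilates $\xi$. Since
also $r\xi=0$, we get $\xi=0$. This proves $(\ast\ast)$.

\bigskip

\textit{Step 3: A compact space.} Let $Z=S^{2m-1}\cup_{r}e^{2m}$ be the Moore
space obtained by attaching a cell by a map of degree $r$. Its reduced
K-group is $\mathbb{Z}/r$. It is generated by the pullback $\zeta$ of the
Bott class under the collapsing map $Z\rightarrow S^{2m}$. Let
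$\zeta_{1},\ldots,\zeta_{n}\in\mathrm{K}(Z^{n})$ be the pullbacks of $\zeta$
under the coordinate projections. Then
\begin{equation*}
\zeta_{1}\cdots\zeta_{n}\neq0\qquad\text{for all }n. \tag{3.2}
\end{equation*}
Indeed, for odd $r$ the identity of $Z$ has stable order $r$ (see
\cite{Nei}). So the reduced K-groups of the smash powers $Z^{\wedge n}$ are
vector spaces over $\mathbb{Z}/r$. By the K\"{u}nneth theorem \cite{AtK}, the
external product
$\widetilde{\mathrm{K}}(Z^{\wedge n})\otimes\widetilde{\mathrm{K}}(Z)
\rightarrow\widetilde{\mathrm{K}}(Z^{\wedge(n+1)})$ is injective. Since
$\widetilde{\mathrm{K}}(Z^{\wedge n})$ embeds in $\mathrm{K}(Z^{n})$, (3.2)
follows by induction.

By Adams' theorem \cite[Theorem 1.7]{Adams}, for suitable integers
$m,M\geq2$ there is a map $S^{2(M-1)}\wedge Z\rightarrow Z$ that induces an
isomorphism in reduced K-theory. Let $\mu$ be the composition
\begin{equation*}
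Z^{M}\longrightarrow Z^{\wedge M}\longrightarrow S^{2m(M-1)}\wedge Z
\longrightarrow Z.
\end{equation*}
The second arrow collapses $M-1$ factors to spheres, and the third is the
$m$-fold iterate of the Adams map. By Bott periodicity, $\mu^{\ast}\zeta$ is
$\zeta_{1}\cdots\zeta_{M}$ times an integer prime to $r$.

Realize $Z$ as a polyhedron in a cube $[-1,1]^{N}$, and make $\mu$ piecewise
linear by a homotopy. Fix $L\geq1$ and $\eta\in(0,1)$ such that $\mu$ is
$L$-Lipschitz and the closed $\eta$-neighborhood of $Z$ has an $L$-Lipschitz
retraction onto $Z$. The retraction can be applied in each factor of $Z^{n}$.
In particular, two maps into $Z^{n}$ at distance at most $\eta$ are
homotopic. Let $\Omega$ be the inverse limit of the sequence
\begin{equation*}
Z\longleftarrow Z^{M}\longleftarrow Z^{M^{2}}\longleftarrow\cdots,
\end{equation*}
where each arrow applies $\mu$ to consecutive blocks of $M$ factors. This is
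a compact metrizable space.

Fix an integer $c\geq1$ so large that, for all $i\geq1$,
\begin{equation*}
\varepsilon_{i}:=3^{1/p}\,2^{i+4}q_{i}^{1-1/p}\leq1,\qquad\text{where }
q_{i}=2^{ci^{2}}.
\end{equation*}
Put $H_{i}=i+ci^{2}$, $C_{0}=1$ and $C_{i+1}=16(H_{i+1}+1)C_{i}$. For
$i\geq0$ let $n_{i}=M^{t_{i}}$ be the least power of $M$ with
\begin{equation*}
n_{i}\geq C_{i+1}2^{\gamma H_{i+1}}. \tag{3.3}
\end{equation*}
Then
\begin{equation*}
\log_{2}n_{i}=\gamma ci^{2}+o(i^{2}),\qquad
\log_{2}\varepsilon_{i}=-(1/p-1)ci^{2}+o(i^{2}). \tag{3.4}
\end{equation*}
Let $\pi_{i}:\Omega\rightarrow Z^{n_{i}}$ and
$\mu_{i}:Z^{n_{i+1}}\rightarrow Z^{n_{i}}$ be the natural maps. The
pseudometrics
\begin{equation*}
\rho_{i}(x,x^{\prime})=L^{t_{i}}\Vert\pi_{i}(x)-\pi_{i}(x^{\prime})\Vert
\end{equation*}
satisfy $\rho_{i}\leq\rho_{i+1}$. By (3.2), the class
$\zeta_{1}\cdots\zeta_{n_{0}}$ remains nonzero at every later stage of the
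sequence. K-theory takes inverse limits of compact spaces to direct limits,
so
\begin{equation*}
\pi_{0}^{\ast}(\zeta_{1}\cdots\zeta_{n_{0}})\neq0. \tag{3.5}
\end{equation*}

\bigskip

\textit{Step 4: The length of a nonzero product.} Put
$R_{h}=7^{-h-1}\eta/(2L)$ for $h\geq-1$. For a finite set $S\subset\Omega$,
let $N_{j}(S)$ be the largest number of points of $S$ with pairwise
$\rho_{j}$-distances greater than $R_{H_{j}}$. Define the weights
\begin{equation*}
w_{i}(S)=\sum_{j\geq\max\{i,1\}}2^{-H_{j}}N_{j}(S).
\end{equation*}
They are monotone in $S$, and $w_{i+1}\leq w_{i}$. For $i\geq1$, every
nonempty set has $w_{i}\geq2^{-H_{i}}$, and $w_{i}$ is additive on sets whose
mutual $\rho_{i}$-distances exceed $R_{H_{i}}$.

For a finite partially ordered set $P$, let $|P|$ be the polyhedron whose
simplices are the chains of $P$. For a continuous map
$f:|P|\rightarrow Z^{n}$, let $\nu(f)$ be the least $k\geq1$ such that all
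products of $k$ of the classes $f^{\ast}\zeta_{j}$ vanish, repetitions being
allowed. If $P$ is partitioned into nonempty subsets $P_{1},\ldots,P_{k}$,
then
\begin{equation*}
\nu(f)\leq\sum_{j=1}^{k}\nu\big(f|_{|P_{j}|}\big). \tag{3.6}
\end{equation*}
Indeed, consider the set where the barycentric coordinates belonging to
$P_{j}$ add up to at least $1/k$. It is closed and deformation retracts onto
$|P_{j}|$, and these sets cover $|P|$. Partitioning $P$ into antichains, we
obtain in particular $\nu(f)\leq\dim|P|+1$.

A \textit{configuration of level $i$} consists of a finite nonempty partially
ordered set $P$, nonempty finite sets $S_{\alpha}\subset\Omega$,
$\alpha\in P$, with $S_{\alpha}\subset S_{\alpha^{\prime}}$ for
$\alpha\leq\alpha^{\prime}$, and a continuous map
$f:|P|\rightarrow Z^{n_{i}}$ such that
\begin{equation*}
\Vert f(\xi)-\pi_{i}(x)\Vert\leq\eta/2 \tag{3.7}
\end{equation*}
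whenever $\xi$ lies in a simplex with largest vertex $\alpha$ and
$x\in S_{\alpha}$.

If all $S_{\alpha}$ have $\rho_{i}$-diameter at most $\eta/(2L)$, then such a
map $f$ exists, even with $L^{-t_{i}}\eta/2$ on the right of (3.7). To obtain
it, send each vertex $\alpha$ to a point of $\pi_{i}(S_{\alpha})$, extend
affinely over the simplices, and retract onto $Z^{n_{i}}$.

We claim that for every configuration of level $i$ and every $w\leq1$,
\begin{equation*}
w_{i}(S_{\alpha})\leq w\ \text{ for all }\alpha\qquad\text{implies}\qquad
\nu(f)\leq w^{\gamma}n_{i}/C_{i}. \tag{3.8}
\end{equation*}
Fix $D\geq1$. We prove (3.8) for configurations with $\dim|P|\leq D$ by
downward induction on $i$. If $i\geq D$, then $w\geq2^{-H_{i}}$, and (3.3)
gives
\begin{equation*}
w^{\gamma}n_{i}/C_{i}\geq C_{i+1}/C_{i}\geq D+1\geq\nu(f).
\end{equation*}

Assume the claim at level $i+1$ and take a configuration of level $i$.
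Distances and closed balls $B(x,R)$ will refer to $\rho_{i+1}$. Call a point
$x\in S_{\alpha}$ \textit{$h$-heavy} if
\begin{equation*}
w_{i+1}\big(S_{\alpha}\cap B(x,R_{h})\big)\geq2^{-h}.
\end{equation*}
No point is $(-1)$-heavy, and every point is $H_{i+1}$-heavy. Let
$h=h(\alpha)\in\{0,\ldots,H_{i+1}\}$ be the least number for which
$S_{\alpha}$ has an $h$-heavy point.

Balls of radius $R_{h}$ whose centers are more than $3R_{h}$ apart are at
distance greater than $R_{H_{i+1}}$, so their weights add. Consequently two
$h$-heavy points cannot be at a distance in $(3R_{h},6R_{h}]$. Otherwise both
balls would lie within $7R_{h}=R_{h-1}$ of the first point, which would then
be $(h-1)$-heavy. Therefore being at distance at most $3R_{h}$ is an
equivalence relation on the $h$-heavy points of $S_{\alpha}$. We call its
classes the \textit{clusters} of $\alpha$. By additivity, their number
$b(\alpha)$ is at most $2^{h}w$. Each cluster $\Gamma$ has diameter at most
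$3R_{h}\leq\eta/(2L)$. Since none of its points is $(h-1)$-heavy,
$w_{i+1}(\Gamma)\leq\min\{1,2^{1-h}\}$.

Consider a nonempty set $P_{h,b}=\{\alpha:h(\alpha)=h,\ b(\alpha)=b\}$. If
$\alpha\leq\alpha^{\prime}$ in $P_{h,b}$, then $h$-heavy points of
$S_{\alpha}$ remain $h$-heavy in $S_{\alpha^{\prime}}$, and inequivalent
points remain inequivalent. Inclusion therefore gives a bijection between the
clusters of $\alpha$ and those of $\alpha^{\prime}$. Let $\widetilde{P}$
consist of the pairs $(\alpha,\Gamma)$, where $\alpha\in P_{h,b}$ and
$\Gamma$ is a cluster of $\alpha$. Order these pairs by
$\alpha\leq\alpha^{\prime}$ and $\Gamma\subset\Gamma^{\prime}$. Every chain
of $P_{h,b}$ lifts uniquely once one of its elements is lifted. Thus the
projection $\mathrm{pr}:|\widetilde{P}|\rightarrow|P_{h,b}|$ is a $b$-sheeted
covering.

Assign the set $\Gamma$ to the pair $(\alpha,\Gamma)$. The clusters are small
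enough for the construction after (3.7), so we obtain a configuration of
level $i+1$ with a map $f^{\prime}$. By the induction hypothesis,
\begin{equation*}
\nu(f^{\prime})\leq2^{(1-h)\gamma}n_{i+1}/C_{i+1}.
\end{equation*}
The map $\mu_{i}$ is $L^{t_{i+1}-t_{i}}$-Lipschitz. Hence both
$\mu_{i}\circ f^{\prime}$ and $f\circ\mathrm{pr}$ satisfy (3.7) for the
points of the clusters, and so they are homotopic. Each
$\mu_{i}^{\ast}\zeta_{j}$ is a multiple of a product of $n_{i+1}/n_{i}$ of
the classes $\zeta_{k}$. Therefore
\begin{equation*}
\nu(f\circ\mathrm{pr})\leq\left\lceil2^{(1-h)\gamma}n_{i}/C_{i+1}\right\rceil
\leq8\cdot2^{-h\gamma}n_{i}/C_{i+1},
\end{equation*}
where we used $\gamma\leq2$ and (3.3). By $(\ast\ast)$,
$\nu(f|_{|P_{h,b}|})\leq\kappa(b)\,\nu(f\circ\mathrm{pr})$. Now (3.6) and
(3.1) give
\begin{equation*}
\nu(f)\leq\sum_{h=0}^{H_{i+1}}2(2^{h}w)^{\gamma}\cdot8\cdot2^{-h\gamma}
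\frac{n_{i}}{C_{i+1}}=\frac{w^{\gamma}n_{i}}{C_{i}}.
\end{equation*}
This proves (3.8).

\bigskip

\textit{Step 5: A map that cannot be approximated.} Take $Y=l_{p}$ with
$|y|_{Y}=\Vert y\Vert_{p}^{p}$. For $i\geq1$ let $y_{i,k}$ be
$\varepsilon_{i}$ times the $k$-th unit vector. Then (2.2) holds with
$\delta_{i}=\varepsilon_{i}^{p}$. Put
\begin{equation*}
F_{i}=L^{t_{i}}\pi_{i}/R_{H_{i}}:\Omega\rightarrow\mathbb{R}^{m_{i}},\qquad
m_{i}=Nn_{i},\quad i\geq0.
\end{equation*}
Let $g:\Omega\rightarrow E$ be the corresponding map (2.4). With the
quasi-norm $\Vert u\Vert=\max_{t}\Vert u(t)\Vert_{p}$, the space $E$ is a
$p$-Banach space whose dual separates points.

Suppose that some encoder-decoder map is within distance $1$ of $g$. By Step
4 of the proof of Theorem 2.1, $\Omega$ has a marked cover with properties
(A) and (B). Let $P$ consist of the nonempty sets $\alpha$ of indices with
$\bigcap_{j\in\alpha}U_{j}\neq\emptyset$, ordered by inclusion, and put
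$S_{\alpha}=\{x_{j}:j\in\alpha\}$. By (A), these sets have
$\rho_{0}$-diameter at most $2R_{0}\leq\eta/(2L)$. So we obtain a
configuration of level $0$ with a map $f$. By (B),
$N_{j}(S_{\alpha})<q_{j}$ for all $j\geq1$, whence
$w_{0}(S_{\alpha})\leq1$. Thus (3.8) gives $\nu(f)\leq n_{0}$, and
$f^{\ast}(\zeta_{1}\cdots\zeta_{n_{0}})=0$.

The polyhedron $|P|$ is the barycentric subdivision of the nerve of the
cover. A partition of unity defines a continuous map
$\varphi:\Omega\rightarrow|P|$ such that $\varphi(x)$ lies in a simplex whose
largest vertex is a subset of $\{j:x\in U_{j}\}$. By (3.7) and (A),
$\Vert f(\varphi(x))-\pi_{0}(x)\Vert\leq\eta/2+R_{0}\leq\eta$. Hence
$f\circ\varphi$ is homotopic to $\pi_{0}$, which contradicts (3.5). So no
encoder-decoder map is within distance $1$ of $g$.

\bigskip

\textit{Step 6: Realization by smooth functions.} It remains to embed
$\Omega$ in $B^{s}$ in such a way that $g$ becomes Lipschitz. Put
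$\varepsilon_{0}=\Vert y_{0,1}\Vert_{p}$ and, for $x,x^{\prime}\in\Omega$,
\begin{equation*}
\Delta_{i}=\sum_{v\in I_{i}}|\psi_{v}(x)-\psi_{v}(x^{\prime})|.
\end{equation*}
For $t\in T_{i}$, the difference $g(x)(t)-g(x^{\prime})(t)$ involves at most
two of the vectors $y_{i,k}$, with coefficients of size at most $\Delta_{i}$.
Hence
\begin{equation*}
\Vert g(x)-g(x^{\prime})\Vert\leq2^{1/p}\sup_{i}\varepsilon_{i}\Delta_{i}.
\tag{3.9}
\end{equation*}
The vector $(\psi_{v}(x))_{v}$ is a tensor product of probability vectors.
Each factor is $2$-Lipschitz, in the $l_{1}$ norm, as a function of one
coordinate of some $\Phi_{j}(x)$, $j\leq i$. Since
$\Vert F_{j}(x)-F_{j}(x^{\prime})\Vert$ increases with $j$, we get
\begin{equation*}
\Delta_{i}\leq\min\{2,\,Q_{i}\Vert\pi_{i}(x)-\pi_{i}(x^{\prime})\Vert\},
\qquad Q_{i}=16(i+1)m_{i}^{2}L^{t_{i}}/R_{H_{i}}.
\end{equation*}
Note that $\log Q_{i}=O(i^{2})$.

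Let $\chi_{i,1},\ldots,\chi_{i,b_{i}}$ be the functions $\cos(2^{j}\xi(x))$
and $\sin(2^{j}\xi(x))$, where $\xi$ runs over the $m_{i}$ coordinates of
$\pi_{i}$ and $0\leq j\leq\lceil\log_{2}Q_{i}\rceil$. By (3.4),
$\log_{2}b_{i}=\gamma ci^{2}+o(i^{2})$. Given $x$ and $x^{\prime}$, take a
coordinate $\xi$ on which $\Vert\pi_{i}(x)-\pi_{i}(x^{\prime})\Vert$ is
attained. Take the largest permitted $j$ for which
$\theta=2^{j}|\xi(x)-\xi(x^{\prime})|\leq2$. Then $\theta\geq\Delta_{i}/2$,
and the corresponding cosine or sine changes by at least
$\sqrt{2}\sin(\theta/2)\geq\theta/2$. Thus
\begin{equation*}
\Delta_{i}\leq4\max_{k}|\chi_{i,k}(x)-\chi_{i,k}(x^{\prime})|. \tag{3.10}
\end{equation*}

Inside the cube $T_{i}^{d}$ choose $b_{i}$ disjoint open cubes of side
$h_{i}=2^{-i-1}/\lceil b_{i}^{1/d}\rceil$. Let $\omega_{i,k}$ be copies of
one nonnegative smooth bump function with maximum $1$, rescaled so that they
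are supported in these cubes. For a constant $c_{1}>0$ define
\begin{equation*}
\iota(x)=c_{1}\sum_{i\geq0}\varepsilon_{i}\sum_{k=1}^{b_{i}}
\chi_{i,k}(x)\,\omega_{i,k}.
\end{equation*}
The $i$-th term of the outer sum has $C^{s}$ norm
$O(\varepsilon_{i}h_{i}^{-s})$, and
\begin{equation*}
\log_{2}(\varepsilon_{i}h_{i}^{-s})=
\big(\gamma s/d-(1/p-1)\big)ci^{2}+o(i^{2}).
\end{equation*}
The coefficient of $i^{2}$ is negative by the choice of $r$. So the series
converges, and $K=\iota(\Omega)\subset B^{s}$ when $c_{1}$ is small. The map
$\iota$ is continuous and injective, and
\begin{equation*}
\Vert\iota(x)-\iota(x^{\prime})\Vert=c_{1}\sup_{i,k}\varepsilon_{i}
|\chi_{i,k}(x)-\chi_{i,k}(x^{\prime})|.
\end{equation*}
By (3.9) and (3.10), the map $g\circ\iota^{-1}:K\rightarrow E$ is Lipschitz.
By Step 5, no encoder-decoder map is within distance $1$ of it. Theorem 3.1
is proved.

\bigskip

\textbf{Remark.} The proof does not decide the borderline case $s=d(1/p-1)$.

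\bigskip

\begin{center}
{\large \textbf{4. Some corollaries}}
\end{center}

We first describe the input sets on which no restriction on the output space
is needed. Recall that $K$ is a \textit{$C$-space} if for every sequence
$\mathcal{U}_{1},\mathcal{U}_{2},\ldots$ of open covers there are families
$\mathcal{V}_{n}$ of pairwise disjoint open sets such that $\mathcal{V}_{n}$
refines $\mathcal{U}_{n}$ and $\bigcup_{n}\mathcal{V}_{n}$ covers $K$.

\bigskip

\textbf{Corollary 4.1.} \textit{Let $K\subset X$ be compact. The pair $(K,E)$
has the UAP for every TVS $E$ if and only if $K$ has the clustering property.
This is the case if $K$ has finite covering dimension, is a $C$-space, or is
convex. On the other hand, every infinite-dimensional Banach space contains a
compact set without this property.}

\medskip

\textbf{Proof.} The equivalence follows from Theorem 2.1 with $Y=l_{1/2}$.
Given neighborhoods $V_{k}$, choose decreasing balanced open neighborhoods
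$W_{k}$ with $W_{k}+W_{k}\subset V_{k}$.

If $\dim K=n$, take a cover of order at most $n+1$ with
$U_{j}-U_{j}\subset W_{n}$, and take $x_{j}\in U_{j}$.

If $K$ is a $C$-space, let $\mathcal{U}_{n}$ consist of the open sets $U$
with $U-U\subset W_{n}$. Take a finite subcover of
$\bigcup_{n}\mathcal{V}_{n}$ and marks $x_{j}\in U_{j}$. Any $k+1$ members
with a common point come from different families, so two of them come from
families with $n\geq k$. Their marks differ by an element of $V_{k}$.

Let $K$ be convex. The weak and the original topologies agree on the compact
set $K-K$. Hence (2.1), applied to the identity in the weak topology, gives a
continuous map $G:K\rightarrow K$ of finite rank with $x-G(x)\in W_{0}$. Take
the marked cover of the finite-dimensional set $G(K)$ described above, and
replace its members by their preimages under $G$.

Finally, the set in Theorem 3.1(ii) does not have the clustering property,
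and every infinite-dimensional Banach space contains a homeomorphic copy of
every compact metric space. \hfill$\square$

\bigskip

Next we describe the spaces $Y$ that need no restriction on the input set.

\bigskip

\textbf{Corollary 4.2.} \textit{Let $X$ be an infinite-dimensional Banach
space and $Y$ a metrizable TVS. The pair $(K,E)$ has the UAP for all compact
$K\subset X$ and all closed subspaces $E$ of $C([0,1],Y)$ if and only if $Y$
is locally convex. If $Y$ is complete, this holds if and only if $Y$ has the
HBEP.}

\medskip

\textbf{Proof.} Combine Theorem 2.1 with the last assertion of Corollary 4.1.
By Kalton's theorem \cite{Kal}, a complete metrizable TVS has the HBEP if and
only if it is locally convex. \hfill$\square$

\bigskip

Our last corollary characterizes local convexity by the topology of
subspaces. It gives converses to two classical theorems (see \cite{BP}).
Dugundji's theorem says that a metrizable locally convex space is an absolute
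retract. The Anderson-Kadec theorem says that a separable
infinite-dimensional Fr\'{e}chet space is homeomorphic to $l_{2}$.

\bigskip

\textbf{Corollary 4.3.} \textit{For a complete metrizable TVS $Y$ the
following are equivalent.}

\begin{itemize}
\item[(a)] \textit{$Y$ is locally convex.}

\item[(b)] \textit{Every closed subspace of $C([0,1],Y)$ is an absolute
retract.}

\item[(c)] \textit{Every separable infinite-dimensional closed subspace of
$C([0,1],Y)$ is homeomorphic to $l_{2}$.}
\end{itemize}

\textbf{Proof.} The two theorems show that (a) implies (b) and (c). Let $Y$
not be locally convex, and take a compact metrizable $K$ without the
clustering property. By Theorem 2.1, there are a closed subspace $E$ and a
map $g\in C(K,E)$ that is not a limit of encoder-decoder maps. We may take
for $E$ the closed span of $g(K)$, which is separable. Embed $K$ in the
Hilbert cube. If $E$ were an absolute retract, $g$ would extend continuously
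to the cube. Composing the extension with the projections onto the first $n$
coordinates would give encoder-decoder maps converging uniformly to $g$. So
$E$ is not an absolute retract. In particular, it is infinite-dimensional and
is not homeomorphic to $l_{2}$. \hfill$\square$

\bigskip

\end{document}
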